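\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ROPT}{RPOPT}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}

\title{Nonlinear random projection of linear inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

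\begin{document}
\maketitle

\begin{abstract}
Random projection turns a system of linear equations in $n$ variables into a nearly tight relaxation with $O(\epsilon^{-2}\log n)$ equations. We prove the corresponding theorem for inequalities. A data-independent \emph{nonlinear} random map, applied to each column, replaces any number of linear inequalities by $\widetilde O(\epsilon^{-4}\log n)$ linear inequalities with as many auxiliary variables. With high probability the new system contains every feasible point, and all its solutions have small Euclidean violation. Primal and dual bounds are therefore preserved for all objectives at once. The theorem also holds for semidefinite programs. The size is optimal up to lower-order logarithmic factors, even among extended formulations chosen with full knowledge of the constraints. Nonlinearity is necessary: every data-independent linear projection needs $\Omega(\sqrt n/\log n)$ rows for this guarantee, already for one objective and constant error.
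\end{abstract}

\section{Introduction}

We study the inequality-constrained program
\begin{equation}\label{prob}
\begin{aligned}
\OPT:=\inf_{\xv}\quad & f(\xv)\\
\text{s.t.}\quad & A\xv\le\bv,\\
& \xv\in S,
\end{aligned}
\end{equation}
where $S\subseteq\R^n$ is bounded and $A\in\R^{m\times n}$ has columns $\av_1,\dots,\av_n$. An \emph{optimal multiplier} is a vector $\lambda_\star\ge0$ such that $\OPT=\inf_{\xv\in S}\{f(\xv)+\iprod{\lambda_\star}{A\xv-\bv}\}$. We measure the scale of the constraints by
\[
\rho:=\norm{\bv}_2+\sup_{\xv\in S}\sum_{j=1}^n|x_j|\,\norm{\av_j}_2 .
\]
In the usual setting of the random-projection literature, $S$ lies in the unit simplex and $\bv,\av_1,\dots,\av_n$ are normalized, so that $\rho\le2$.

For equations $A\xv=\bv$, one multiplies both sides by a Gaussian matrix with $O(\epsilon^{-2}\log n)$ rows. This gives a relaxation which, with high probability, loses at most $\epsilon\rho\norm{\lambda_\star}_2$ in value. Guarantees of this type go back to Vu, Poirion and Liberti \cite{VPL} for linear programs and to \cite{LPV} for conic programs. Dey and Xu \cite{DX} proved them for general convex programs, with an error governed by the chaining functional $\gamma_2(AS)$.

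For inequalities, each known projection has only one of these two properties. The nonnegative matrices of Poirion, Louren\c{c}o and Takeda \cite{PLT} give a relaxation, but the error bound involves the $\ell_1$-norms of the columns, which can be of order $\sqrt m$. Dey and Xu \cite{DX} show that a Gaussian matrix preserves the dual bound, with $\norm{\lambda_\star}_1$ in place of $\norm{\lambda_\star}_2$, but the projected problem may be infeasible. They ask when both bounds can be preserved with vanishing error, possibly by a different projection.

We show that the full guarantee of the equality case is available, provided that the projection is not required to be a matrix. We construct a random map $\Phi:\R^m\to\R^k$, independent of the data, which we call \emph{clipped projection}. Put $\widetilde A=[\Phi(\av_1),\dots,\Phi(\av_n)]$ and $\widetilde\bv=\Phi(\bv)$. For a suitable integer $r<k$, the projected problem is
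\begin{equation}\label{prob_proj}
\begin{aligned}
\ROPT(k):=\inf_{\xv,h,\zv}\quad & f(\xv)\\
\text{s.t.}\quad & \widetilde A\xv\le\widetilde\bv+h\ev+\zv,\\
& h+\tfrac1r\iprod{\ev}{\zv}\le2\epsilon\rho,\\
& \xv\in S,\quad h\ge0,\quad\zv\ge0,
\end{aligned}
\end{equation}
where $\ev$ is the all-ones vector. The nonlinearity acts only on the coefficients, so the $2k+2$ new constraints are linear. Our main result (Theorem~\ref{thm:lp}) states that, for
\[
k=O\bigl(\epsilon^{-4}\log^2(2/\epsilon)\log(2n/\epsilon)\bigr),
\]
with high probability the set $\widetilde P$ of all $\xv$ feasible in \eqref{prob_proj} satisfies
\begin{equation}\label{eq:sandwich}
\{\xv\in S:A\xv\le\bv\}\ \subseteq\ \widetilde P\ \subseteq\ \{\xv\in S:\norm{(A\xv-\bv)^+}_2\le2\epsilon\rho\}.
\end{equation}
On this one event, every objective that admits an optimal multiplier satisfies
\begin{equation}\label{eq:value}
\OPT-2\epsilon\rho\norm{\lambda_\star}_2\ \le\ \ROPT(k)\ \le\ \OPT .
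\end{equation}
The dimension $k$ does not depend on $m$, and \eqref{eq:sandwich} needs no convexity of $S$. The map can be applied in input-sparsity time, and it extends to semidefinite programs. If $S$ is closed under setting coordinates to zero, as packing polytopes and $\ell_p$-balls are, then $\rho\lesssim\gamma_2(AS)+\norm{\bv}_2$. For such sets the error is controlled by the same quantities as in the equality theorem of \cite{DX}.

Three lower bounds explain the form of this result.
\begin{itemize}
\item \emph{The exponent $4$ is optimal.} For some systems over the simplex, every extended formulation satisfying \eqref{eq:sandwich} has $k$ inequalities with $k\log(k/\epsilon)\gtrsim\epsilon^{-4}\log n$ (Theorem~\ref{thm:ef}).
\item \emph{Linear projections need exponentially more rows.} Suppose that $A\xv\le\bv$ is replaced by $G(A\xv-\bv)\in K$, where the matrix $G$ and the set $K$ are independent of the data. Then a two-sided error of a small constant times $\rho\norm{\lambda_\star}_2$ requires $\Omega(\sqrt n/\log n)$ rows (Theorem~\ref{thm:linear}). For Euclidean distances, in contrast, nonlinear maps do not improve on the order $\epsilon^{-2}\log n$ of the Johnson--Lindenstrauss lemma \cite{LN}.
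\item \emph{For general convex $S$, $\gamma_2$ cannot replace $\rho$.} There are instances with $\gamma_2(AS)\lesssim\sqrt{\log n}$ for which constant accuracy requires $\Omega(\sqrt n/\log n)$ inequalities in every extended formulation (Theorem~\ref{thm:gamma}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Number of rows for accuracy $\epsilon$ when $S$ lies in the unit $\ell_1$-ball, the data are normalized and the objective is linear. Tildes hide powers of $\log(\epsilon^{-1}\log n)$. In the third line, $\epsilon$ is a small constant.}
\smallskip
\small
\begin{tabular}{lllll}
\toprule
System & Method & Guarantee & Rows & Reference\\
\midrule
$=$ & Gaussian & two-sided, $\norm{\lambda_\star}_2$ & $O(\epsilon^{-2}\log n)$ & \cite{VPL,DX}\\
$\le$ & Gaussian & one-sided, $\norm{\lambda_\star}_1$ & $O(\epsilon^{-2}\log n)$ & \cite{DX}\\
$\le$ & any data-independent matrix & two-sided, $\norm{\lambda_\star}_2$ & $\Omega(\sqrt n/\log n)$ & Thm.~\ref{thm:linear}\\
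$\le$ & clipped projection & \eqref{eq:sandwich} and \eqref{eq:value} & $\widetilde O(\epsilon^{-4}\log n)$ & Thm.~\ref{thm:lp}\\
$\le$ & any extended formulation & \eqref{eq:sandwich} & $\widetilde\Omega(\epsilon^{-4}\log n)$ & Thm.~\ref{thm:ef}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients of the construction come from earlier work. Rescaling coordinates by a negative power of Poisson arrival times is the idea of the LePage series \cite{LWZ}, and precision sampling \cite{AKO} is a close relative. Hashing without signs comes from the Count-Min sketch \cite{CM}. Reading only the largest entries of a sketch appears in \cite{CW} and in \cite{MOW}; the latter treats the $\ell_1$-norm of a positive part, with a number of rows polynomial in the number of variables. Clipping of heavy-tailed samples is used in \cite{CHW}, and for matrices in \cite{Min}. The linear description of a sum of largest entries is from \cite{RU}. Our first lower bound combines Rothvo\ss's discretization of extended formulations \cite{Rot} with an encoding argument in the style of \cite{LN}.

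Related limitations of linear maps are known for nonnegative Johnson--Lindenstrauss matrices \cite{AGMS} and for additive dimension reduction in $\ell_p$ \cite{Esk}. The sketches of semidefinite programs in \cite{BF} reduce the order of the matrix variable, whereas we reduce the number of constraints.

Section~\ref{sec:prelim} collects the probabilistic tools and defines the projection. Section~\ref{sec:upper} proves its guarantees, and Section~\ref{sec:lower} proves the lower bounds. Two auxiliary lemmas are proved in the appendix.

\section{Preliminary results and notation}\label{sec:prelim}

The letters $c,C$ stand for positive universal constants, and $a\lesssim b$ means $a\le Cb$. The unit $\ell_p$-ball of $\R^n$ is $B_p^n$, and $\tv^+$ is the entrywise positive part of a vector $\tv$. We use the functional $\gamma_2$ only through the majorizing measure theorem \cite{Ver}: $\gamma_2(T)$ is within constant factors of $\E\sup_{\tv\in T}\iprod{\gv}{\tv}$, where $\gv$ is standard Gaussian.

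For symmetric matrices, $\iprod{H}{X}=\operatorname{tr}(HX)$, $\norm{H}$ is the operator norm, and $\norm{X}_*=\operatorname{tr}|X|$. Scalar functions act on symmetric matrices through their eigenvalues. Expanding $H$ in an eigenbasis and using $|\vv^\top X\vv|\le\vv^\top|X|\vv$ gives
\begin{equation}\label{eq:spectral}
|\iprod{\varphi(H)}{X}|\le\iprod{\chi(H)}{|X|}\qquad\text{whenever }|\varphi|\le\chi\text{ on }\R .
\end{equation}

The following lemma combines symmetrization with the contraction principle.

\begin{lem}[{\cite[Lemma 6.3 and Theorem 4.12]{LT}}]\label{lem:contraction}
Let $Y_1,\dots,Y_k$ be independent random linear functionals on a compact subset $T$ of a Euclidean space, with $\E\sup_T|Y_l|<\infty$. Let $\sigma_1,\dots,\sigma_k$ be independent random signs, independent of the $Y_l$. If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then for all $\beta>0$,
\[
\E\exp\Bigl(\frac\beta4\sup_{t\in T}\Bigl|\sum_l\bigl[\varphi(Y_l(t))-\E\varphi(Y_l(t))\bigr]\Bigr|\Bigr)
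\le\E\exp\Bigl(\beta\sup_{t\in T}\Bigl|\sum_l\sigma_lY_l(t)\Bigr|\Bigr).
\]
\end{lem}

\subsection{Poisson sums}

Let $\Pi$ be a Poisson process with a nonatomic intensity measure $\nu$, and write $\Pi(y)=\sum_{\omega\in\Pi}y(\omega)$. All functions that we sum are integrable and vanish outside a set of finite measure. We use the standard identities \cite{LP}
\begin{equation}\label{eq:campbell}
\E\,\Pi(y)=\int y\,d\nu,\qquad
\E\sum_{\omega\ne\omega'\in\Pi}y(\omega)y'(\omega')=\int y\,d\nu\int y'\,d\nu,\qquad
\E e^{\Pi(y)}=e^{\int(e^y-1)d\nu}.
\end{equation}

\begin{lem}\label{lem:tail}
Let $0\le y\le\kappa$ and $\kappa^{-2}\int y^2d\nu\le v$. Then for all $\beta,h>0$,
\[
\E\bigl(\Pi(y)-\E\,\Pi(y)-h\bigr)^+\le\frac\kappa\beta\exp\Bigl(e^\beta v-\frac{\beta h}{\kappa}\Bigr).
\]
\end{lem}

\begin{proof}
Use $z^+\le(\kappa/\beta)e^{\beta z/\kappa}$, the last identity in \eqref{eq:campbell}, and the bound $e^{\beta z}-1-\beta z\le e^\beta z^2$ for $0\le z\le1$.
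\end{proof}

We also need a Poisson form of the Ahlswede--Winter inequality \cite{AW}. It is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:matrix}
If $H(\omega)$ are symmetric $n\times n$ matrices with $\norm{H(\omega)}\le1/2$, then
\[
\E\exp\norm{\Pi(H)-\E\,\Pi(H)}\le2n\exp\Bigl\lVert\int H^2d\nu\Bigr\rVert .
\]
\end{lem}

\subsection{Clipped projection as a random process}\label{subsec:def}

The projection has two parameters, an accuracy $\eta\in(0,1/8]$ and a positive integer $r$. Set
\[
\Lambda=\log(1/\eta),\qquad\theta=\eta/\Lambda,\qquad k=r\lceil1/(\eta\theta)\rceil,\qquad p=r/k .
\]
Then $2\le\Lambda\le1/\eta$ and $\eta\theta/2\le p\le\eta\theta$. The clipping function is
\[
\psi(z)=\begin{cases}0,&|z|\le\theta,\\ z,&\theta<|z|\le1/\eta,\\ \operatorname{sign}(z)/\eta,&|z|>1/\eta.\end{cases}
\]
Let $\mu$ be the product of counting measure and Lebesgue measure on $\Omega=[m]\times(0,\infty)$. Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes on $\Omega$ with intensity $p\mu$. For a unit vector $\av\in\R^m$, define
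\[
\Phi(\av)_l=\sum_{(i,s)\in\Pi_l}\psi\bigl(a_i/\sqrt s\bigr),\qquad l=1,\dots,k,
\]
and put $\Phi(\alpha\av)=\alpha\Phi(\av)$ for $\alpha\ge0$. Only the finitely many points with $s<\theta^{-2}$ contribute. In the projected space, violation is measured by
\begin{equation}\label{eq:N}
N_r(\wv)=\frac12\min_{h\ge0}\Bigl\{h+\frac1r\sum_{l=1}^k(w_l-h)^+\Bigr\},
\end{equation}
which is half the average of the $r$ largest entries of $\wv^+$. Thus $\widetilde P=\{\xv\in S:N_r(\widetilde A\xv-\widetilde\bv)\le\epsilon\rho\}$.

The construction rests on two identities. For $\tv\in\R^m$ and $h>0$, the function $y_0(i,s)=t_i/\sqrt s$ satisfies
\begin{equation}\label{eq:level}
\mu\{y_0>h\}=\frac{\norm{\tv^+}_2^2}{h^2},\qquad\int(y_0-h)^+d\mu=\frac{\norm{\tv^+}_2^2}{h}.
\end{equation}
The $k$ processes together have intensity $r\mu$. So the $j$-th largest value of $y_0$ on their points is about $\norm{\tv^+}_2\sqrt{r/j}$, however $\tv^+$ is spread over the coordinates, and the $r$ largest values add up to about $2r\norm{\tv^+}_2$. The lower threshold in $\psi$ keeps these values from being swamped by other points in the same row. The upper threshold prevents a variable of tiny weight from moving a row by a large amount.

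We carry out the analysis for matrix variables, which includes vectors as the diagonal case. Let $A_1,\dots,A_m$ be symmetric $n\times n$ matrices with
\begin{equation}\label{eq:normal}
\sum_{i=1}^mA_i^2\preceq I .
\end{equation}
For $\omega=(i,s)$, write $A_\omega=A_i/\sqrt s$. Define
\[
\widetilde A_l=\sum_{\omega\in\Pi_l}\psi(A_\omega),\qquad
\mathcal AX=(\iprod{A_i}{X})_{i\le m},\qquad
\widetilde{\mathcal A}X=(\iprod{\widetilde A_l}{X})_{l\le k}.
\]
For a scalar $a$, the set $\{s:|a|/\sqrt s>h\}$ has length $a^2/h^2$. Integrating over levels, we find
\begin{gather*}
\int_0^\infty|\psi(a/\sqrt s)|\,ds\le\frac{2a^2}\theta,\qquad
\int_0^\infty\Bigl(\frac{|a|}{\sqrt s}-\frac1\eta\Bigr)^+ds=\eta a^2,\\
\int_0^\infty\psi(a/\sqrt s)^2\,ds=a^2\Bigl(1+2\log\frac1{\eta\theta}\Bigr)\le7\Lambda a^2 .
\end{gather*}
We apply these to the eigenvalues of each $A_i$ and sum over $i$. By \eqref{eq:normal},
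\begin{equation}\label{eq:moments}
\int|\psi(A_\omega)|\,d\mu\preceq\frac2\theta I,\qquad
\int\Bigl(|A_\omega|-\frac1\eta I\Bigr)^+d\mu\preceq\eta I,\qquad
\int\psi(A_\omega)^2\,d\mu\preceq7\Lambda I .
\end{equation}
The random process to be controlled, and its mean, are
\[
\widehat F_X(h)=h+\frac1r\sum_{l=1}^k\bigl(\iprod{\widetilde A_l}{X}-h\bigr)^+,\qquad
F_X(h)=h+\frac1p\,\E\bigl(\iprod{\widetilde A_1}{X}-h\bigr)^+ .
\]
By \eqref{eq:N}, $2N_r(\widetilde{\mathcal A}X)=\min_{h\ge0}\widehat F_X(h)$.

\section{Guarantees of clipped projection}\label{sec:upper}

\subsection{Preservation of the violation}

Throughout this subsection we assume \eqref{eq:normal}. We first show that the minimum of $F_X$ is close to $2\norm{(\mathcal AX)^+}_2$. We then show that $\widehat F_X$ is close to $F_X$, uniformly in $X$.

\begin{lem}\label{lem:mean}
Let $\norm{X}_*\le1$ and $\tau=\norm{(\mathcal AX)^+}_2$. Then $\tau\le1$, and
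\[
F_X(h)\ge2\tau-5\eta\quad\text{for all }h\ge0,\qquad F_X(\tau+17\eta)\le2\tau+C\eta .
\]
\end{lem}

\begin{proof}
Put $\tv=\mathcal AX$. By \eqref{eq:spectral} and the Cauchy--Schwarz inequality, $t_i^2\le\iprod{A_i^2}{|X|}$. Hence $\tau\le\norm{\tv}_2\le1$. Write $\Pi=\Pi_1$ and define
\[
y_0(\omega)=\iprod{A_\omega}{X},\qquad y(\omega)=\iprod{\psi(A_\omega)}{X},\qquad
y_{\rm c}(\omega)=\iprod{(|A_\omega|-I/\eta)^+}{|X|}.
\]
Then $\iprod{\widetilde A_1}{X}=\Pi(y)$, and $y_0$ satisfies \eqref{eq:level}. Since $|\psi(z)-z|\le\theta+(|z|-1/\eta)^+$, \eqref{eq:spectral} and \eqref{eq:moments} give
\begin{equation}\label{eq:y}
|y-y_0|\le\theta+y_{\rm c},\qquad\int y_{\rm c}\,d\mu\le\eta,\qquad p\int|y|\,d\mu\le\frac{2p}\theta\le2\eta .
\end{equation}

\emph{Lower bound.} Since $F_X(h)\ge0$, we may assume $\tau>0$. By \eqref{eq:level}, the set $U=\{y_0>\tau\}$ has $\mu(U)=1$ and $\int_Uy_0\,d\mu=2\tau$. Let $\mathcal E$ be the event that $\Pi$ has exactly one point in $U$, so that $\P(\mathcal E)=pe^{-p}\le p$. Given $\mathcal E$, that point has law $\mu|_U$, and the law of the process outside $U$ is unchanged. Therefore, by \eqref{eq:y},
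\[
\E[\Pi(y)\mathbf 1_{\mathcal E}]=pe^{-p}\Bigl(\int_Uy\,d\mu+p\int_{\Omega\setminus U}y\,d\mu\Bigr)\ge pe^{-p}(2\tau-4\eta).
\]
For $h\ge0$ we have $\E(\Pi(y)-h)^+\ge\E[\Pi(y)\mathbf 1_{\mathcal E}]-ph$. It follows that $F_X(h)\ge2\tau-2p-4\eta\ge2\tau-5\eta$.

\emph{Upper bound.} Let $y_1=\min\{|y|,2\theta\}$ and $y_2=(y_0-\theta)^+$. Then
\[
y\le y_{\rm c}+y_1+y_2 .
\]
This is clear where $|y|\le2\theta$, and elsewhere it follows from \eqref{eq:y}. Consequently,
\begin{equation}\label{eq:split}
\E(\Pi(y)-\tau-17\eta)^+\le p\eta+\E(\Pi(y_1)-16\eta)^++\E(\Pi(y_2)-\tau-\eta)^+ .
\end{equation}

For the middle term, \eqref{eq:y} gives $\E\,\Pi(y_1)\le2\eta$ and $(2\theta)^{-2}p\int y_1^2\,d\mu\le\eta/\theta=\Lambda$. Lemma~\ref{lem:tail} with $\kappa=2\theta$, $\beta=1$ and $h=14\eta$ yields
\begin{equation}\label{eq:small}
\E(\Pi(y_1)-16\eta)^+\le2\theta e^{3\Lambda-7\Lambda}=2\theta\eta^4\le p\eta .
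\end{equation}

The last term of \eqref{eq:split} vanishes if $\tau=0$, so let $\tau>0$. By \eqref{eq:level}, $\E\,\Pi(y_2)=p\tau^2/\theta\le\eta$, and the set $V=\{y_2>\tau/4\}$ has $\mu(V)\le16$. Put $y_3=y_2\mathbf 1_{\Omega\setminus V}$. Every realization of $\Pi$ satisfies
\begin{equation}\label{eq:path}
(\Pi(y_2)-\tau-\eta)^+\le(\Pi(y_3)-\tau-\eta)^+
+\sum_{\omega\in\Pi\cap V}\Bigl[(y_2(\omega)-\tau)^++\sum_{\omega'\in\Pi\setminus\{\omega\}}y_2(\omega')\Bigr].
\end{equation}
Indeed, if $\Pi\cap V$ is empty, then $\Pi(y_2)=\Pi(y_3)$. Otherwise a single bracket already dominates the left side. By \eqref{eq:campbell} and \eqref{eq:level}, the sum over $\Pi\cap V$ has expectation at most
\[
p\int(y_0-\tau)^+d\mu+p\mu(V)\,\E\,\Pi(y_2)\le p\tau+16p\eta .
\]
To bound the first term on the right of \eqref{eq:path}, note that $0\le y_3\le\tau/4$ and
\[
\int y_3^2\,d\mu\le\int_0^{\tau/4}\frac{2h\tau^2}{(h+\theta)^2}\,dh\le2\tau^2\log\Bigl(1+\frac1{4\theta}\Bigr)\le4\tau^2\Lambda .
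\]
Since $p\Lambda\le\eta^2$, Lemma~\ref{lem:tail} applies with $\kappa=\tau/4$, $v=64\eta^2$, $\beta=\Lambda$ and $h=\tau$. It gives
\[
\E(\Pi(y_3)-\tau-\eta)^+\le e^{64\eta}\eta^4/\Lambda\lesssim p\eta .
\]
Combining these estimates with \eqref{eq:split} and \eqref{eq:small}, we obtain $\E(\Pi(y)-\tau-17\eta)^+\le p\tau+Cp\eta$. This proves the upper bound.
\end{proof}

\begin{lem}\label{lem:uniform}
For every fixed $h\ge0$,
\[
\P\Bigl(\sup_{\norm{X}_*\le1}|\widehat F_X(h)-F_X(h)|>\eta\Bigr)\le4n\exp\Bigl(-\frac{r\eta^2}{704\Lambda}\Bigr).
\]
\end{lem}

\begin{proof}
Call the supremum $D$, and let $\beta=\eta/(88\Lambda)$. The function $z\mapsto(z-h)^+$ is $1$-Lipschitz and vanishes at $0$. Since the operator norm is dual to $\norm{\cdot}_*$, Lemma~\ref{lem:contraction} gives
\[
\E e^{\beta rD/4}\le\E\exp\Bigl(\beta\Bigl\lVert\sum_l\sigma_l\widetilde A_l\Bigr\rVert\Bigr).
\]
The matrices $\widetilde A_l$ have a common mean $\bar A$, and $\norm{\bar A}\le2p/\theta\le2\eta$ by \eqref{eq:moments}. Hence
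\[
\Bigl\lVert\sum_l\sigma_l\widetilde A_l\Bigr\rVert\le\Bigl\lVert\sum_l\sigma_l(\widetilde A_l-\bar A)\Bigr\rVert+2\eta\Bigl|\sum_l\sigma_l\Bigr| .
\]
Condition on the signs, and regard $\Pi_1,\dots,\Pi_k$ as one Poisson process on $[k]\times\Omega$. The matrices $H(l,\omega)=\beta\sigma_l\psi(A_\omega)$ have norm at most $\beta/\eta\le1/2$. By Lemma~\ref{lem:matrix} and \eqref{eq:moments},
\[
\E\Bigl[\exp\Bigl(\beta\Bigl\lVert\sum_l\sigma_l(\widetilde A_l-\bar A)\Bigr\rVert\Bigr)\Bigm|\sigma\Bigr]\le2ne^{7\beta^2r\Lambda}.
\]
Also $\E\exp(2\eta\beta|\sum_l\sigma_l|)\le2e^{2\eta^2\beta^2k}\le2e^{4\beta^2r\Lambda}$, because $k\eta^2\le2r\Lambda$. Markov's inequality now gives
\[
\P(D>\eta)\le4n\exp(11\beta^2r\Lambda-\beta r\eta/4),
\]
which is the stated bound.
\end{proof}

\begin{thm}\label{thm:main}
There is a universal constant $C_0\ge8$ with the following property. Let $\epsilon\in(0,1]$ and $u\ge1$. Choose $\eta=\epsilon/C_0$ and $r=\lceil704\Lambda\eta^{-2}(\log(20n/\eta)+u)\rceil$, so that
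\begin{equation}\label{eq:k}
k\lesssim\epsilon^{-4}\log^2(2/\epsilon)\bigl(\log(n/\epsilon)+u\bigr).
\end{equation}
If $A_1,\dots,A_m$ satisfy \eqref{eq:normal}, then with probability at least $1-e^{-u}$,
\[
\bigl|N_r(\widetilde{\mathcal A}X)-\norm{(\mathcal AX)^+}_2\bigr|\le\epsilon\norm{X}_*\qquad\text{for all symmetric }X .
\]
\end{thm}

\begin{proof}
The grid $\{0,\eta,2\eta,\dots,\lceil4/\eta\rceil\eta\}$ has at most $5/\eta$ points. By Lemma~\ref{lem:uniform} and a union bound, with probability at least $1-e^{-u}$ we have $|\widehat F_X(h)-F_X(h)|\le\eta$ for every grid point $h$ and every $X$ with $\norm{X}_*\le1$. We work on this event.

Fix such an $X$, and let $\tau=\norm{(\mathcal AX)^+}_2$. Rounding $h\in[0,4]$ up to the grid increases each of $F_X(h)$ and $\widehat F_X(h)$ by at most $\eta$. Rounding up $\tau+17\eta\le4$ and using Lemma~\ref{lem:mean}, we get $\min_{h\ge0}\widehat F_X(h)\le2\tau+(C+2)\eta$.

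Conversely, if $h\in[0,4]$ rounds up to $h'$, then
\[
\widehat F_X(h)\ge\widehat F_X(h')-\eta\ge F_X(h')-2\eta\ge2\tau-7\eta .
\]
If $h>4$, then $\widehat F_X(h)\ge h>2\tau$. Thus $|N_r(\widetilde{\mathcal A}X)-\tau|\le C_0\eta$ for a universal $C_0$. The claim for general $X$ follows by positive homogeneity.
\end{proof}

\subsection{Simultaneous preservation of primal and dual bounds}

\begin{thm}\label{thm:lp}
Let $A\in\R^{m\times n}$, $\bv\in\R^m$, $\epsilon\in(0,1]$ and $u\ge1$. Choose the parameters of $\Phi$ as in Theorem~\ref{thm:main}, with $n+1$ in place of $n$, so that \eqref{eq:k} holds. With probability at least $1-e^{-u}$,
\begin{equation}\label{eq:vector}
\bigl|N_r(\widetilde A\xv-\widetilde\bv)-\norm{(A\xv-\bv)^+}_2\bigr|\le\epsilon\Bigl(\norm{\bv}_2+\sum_j|x_j|\,\norm{\av_j}_2\Bigr)\qquad\text{for all }\xv\in\R^n .
\end{equation}
On this event, \eqref{eq:sandwich} holds for every bounded $S$, and \eqref{eq:value} holds for every $f$ that admits an optimal multiplier.

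If $S$ is closed under setting coordinates to zero, then $\rho\lesssim\gamma_2(AS)+\norm{\bv}_2$.
\end{thm}

\begin{proof}
Put $\av_0=\bv$ and $x_0=-1$. Let $A_i$ be the diagonal matrix with entries $(\av_j)_i/\norm{\av_j}_2$ for $0\le j\le n$, where $0/0=0$. These matrices satisfy \eqref{eq:normal}. For $X=\operatorname{diag}(x_j\norm{\av_j}_2)_{0\le j\le n}$, we have $\mathcal AX=A\xv-\bv$ and $\widetilde{\mathcal A}X=\widetilde A\xv-\widetilde\bv$. So Theorem~\ref{thm:main} gives \eqref{eq:vector}.

For $\xv\in S$, the right side of \eqref{eq:vector} is at most $\epsilon\rho$. This gives both inclusions in \eqref{eq:sandwich}. The first inclusion implies $\ROPT(k)\le\OPT$. By the second, and since $\lambda_\star\ge0$, every $\xv\in\widetilde P$ satisfies
\[
f(\xv)\ge\OPT-\iprod{\lambda_\star}{(A\xv-\bv)^+}\ge\OPT-2\epsilon\rho\norm{\lambda_\star}_2 .
\]

For the last claim, fix $\xv\in S$. Setting to zero the coordinates with $x_j\iprod{\gv}{\av_j}<0$ shows that
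\[
\gamma_2(AS)\gtrsim\E\sup_{\xv'\in S}\iprod{\gv}{A\xv'}\ge\sum_j\E\bigl(x_j\iprod{\gv}{\av_j}\bigr)^+=\frac1{\sqrt{2\pi}}\sum_j|x_j|\,\norm{\av_j}_2 .\qedhere
\]
\end{proof}

\begin{rem}[Semidefinite programs]
Consider constraints $\iprod{A_i}{X}\le b_i$ on a bounded set $S$ of symmetric $n\times n$ matrices, and let $\alpha=\norm{\sum_iA_i^2}^{1/2}$. Apply Theorem~\ref{thm:main} to the block matrices $\operatorname{diag}(A_i/\alpha,\,b_i/\norm{\bv}_2)$ at the point $\operatorname{diag}(\alpha X,-\norm{\bv}_2)$. This gives \eqref{eq:sandwich} and \eqref{eq:value} with the same $k$ and with $\rho=\norm{\bv}_2+\alpha\sup_{X\in S}\norm{X}_*$.
\end{rem}

\begin{rem}[Running time]
For each $i$, the points $(i,s)$ of all $k$ processes form a Poisson process of rate $r$ with independent uniform labels $l$. They can be generated on demand in increasing order of $s$. An entry $a_i$ of a unit column uses only the points with $s<a_i^2/\theta^2$, so a whole column uses $r/\theta^2\le k\Lambda$ points in expectation. Thus $\widetilde A$ and $\widetilde\bv$ are computed in $O(m+\operatorname{nnz}(A)+nk\Lambda)$ expected operations on real numbers.
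\end{rem}

\section{Limits of random projection}\label{sec:lower}

A \emph{formulation of size $k$} is a set
\[
Q=\{\xv:\ Z\xv+W\wv\le\dv\text{ for some }\wv\},
\]
where $Z$ and $W$ have $k$ rows. The number of auxiliary variables is unrestricted, and the coefficients are arbitrary real numbers. As in \eqref{prob_proj}, the constraint $\xv\in S$ is kept separately and is not counted.

\subsection{Optimality among extended formulations}

Let $\Delta=\{\xv\ge0:\sum_jx_j=1\}$ and $P_A=\{\xv\in\Delta:A\xv\le0\}$. A formulation $Q$ is \emph{$\epsilon$-accurate} for $A$ if $P_A\subseteq Q$ and $\norm{(A\xv)^+}_2\le\epsilon$ for all $\xv\in Q\cap\Delta$. We first show that a small formulation yields a short description of $A$ which retains its feasibility information.

\begin{lem}\label{lem:code}
Let $\epsilon\in(0,1]$. Consider a family of matrices with $n$ unit columns, in which the negative of each column is also a column. Suppose that each matrix has an $\epsilon$-accurate formulation of size $k$. Then the family can be split into at most $(9k^2/\epsilon)^{k(n+k)}$ classes such that, for $A$ and $A'$ in the same class,
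\[
\norm{(A'\xv)^+}_2\le2\epsilon\qquad\text{for all }\xv\in P_A .
\]
\end{lem}

\begin{proof}
Fix $A$ and its formulation $Q$. On $\Delta$ we may absorb $\dv$ into $Z$. Add slack variables and project orthogonally onto the complement of the range of $W$. This gives $E\in\R^{k\times n}$ and $F\in\R^{k\times k}$ with
\[
Q\cap\Delta=\{\xv\in\Delta:\ E\xv=F\zv\text{ for some }\zv\ge0\}.
\]
Choose a witness $\zv$ for each vertex of $P_A$, and multiply the column $F_l$ by the largest value of $z_l$ among these witnesses. The set on the right can only shrink. Now every $\xv\in P_A$ has a witness in $[0,1]^k$, and for each nonzero $F_l$ some point of $P_A$ has a witness with $z_l=1$.

Let $\lambda\ge0$ be a unit vector. The maximum of $\iprod{\lambda}{A\xv}$ over this nonempty set is at most $\epsilon$. By linear programming duality, there is $\yv\in\R^k$ with
\begin{equation}\label{eq:dual}
\iprod{\lambda}{\av_j}\le\epsilon+\iprod{\yv}{E_j}\quad\text{for all }j,\qquad\iprod{\yv}{F_l}\le0\quad\text{for all }l .
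\end{equation}
In particular, $\iprod{\yv}{E_j}\ge-2$. If $\av_{j'}=-\av_j$, then the midpoint of the vertices $j$ and $j'$ of $\Delta$ lies in $P_A$. So $\iprod{\yv}{E_j+E_{j'}}\le0$, and hence $\iprod{\yv}{E_j}\le2$. If $\xv$ has a witness with $z_l=1$, then
\[
0\ge\iprod{\yv}{F_l}\ge\iprod{\yv}{F\zv}=\iprod{\yv}{E\xv}\ge-2 .
\]
Thus $\yv$ has inner product in $[-2,2]$ with every column of $[E,F]$.

Among these columns, choose a basis of their span that has maximum volume. Let $[\hat E,\hat F]$ be the matrix of coordinates of the columns in this basis, padded with zeros to have $k$ rows. By Cramer's rule, its entries lie in $[-1,1]$. Moreover, $E\xv=F\zv$ is equivalent to $\hat E\xv=\hat F\zv$. For each $\lambda$, \eqref{eq:dual} holds for $\hat E,\hat F$ and some $\hat\yv\in[-2,2]^k$, namely the vector of inner products of $\yv$ with the basis, padded with zeros.

Split $[-1,1]$ into at most $9k^2/\epsilon$ intervals of length at most $\delta=\epsilon/(4k^2)$. The class of $A$ records the interval containing each entry of $[\hat E,\hat F]$. Let $A'$ be in the same class, and let $\xv\in P_A$ have a witness $\zv\in[0,1]^k$. Then $\norm{\hat E'\xv-\hat F'\zv}_\infty\le(k+1)\delta$. By \eqref{eq:dual} for $A'$,
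\[
\iprod{\lambda}{A'\xv}\le\epsilon+\iprod{\hat\yv'}{\hat E'\xv-\hat F'\zv}\le\epsilon+2k(k+1)\delta\le2\epsilon .
\]
Since $\lambda\ge0$ was an arbitrary unit vector, the lemma follows.
\end{proof}

\begin{thm}\label{thm:ef}
Let $0<\epsilon\le1/13$ and $n\ge\epsilon^{-8}$. There is a matrix with at most $n$ rows and at most $n$ columns, all columns of unit length, such that the size $k$ of every $\epsilon$-accurate formulation satisfies
\[
k\log(k/\epsilon)\gtrsim\epsilon^{-4}\log n .
\]
\end{thm}

\begin{proof}
Let $q=\lfloor1/(25\epsilon^2)\rfloor\ge6$ and $m=\lfloor n/4\rfloor\ge q^4$. There are at least $(m/q^2)^{q^2}\ge m^{q^2/2}$ subsets of $[m]$ of size $q^2$. For each such $J$, at most $(q^2m)^q\le m^{q^2/4}$ of these subsets $J'$ satisfy $|J\setminus J'|<q$. A greedy choice therefore gives a family $\mathcal J$ of at least $m^{q^2/4}$ sets of size $q^2$, with $|J\setminus J'|\ge q$ for distinct members.

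To each tuple $(J_1,\dots,J_m)\in\mathcal J^m$, associate the matrix $A=[I_m,-I_m,R,-R]$, where the $j$-th column of $R$ is the unit vector $R_j=\mathbf 1_{J_j}/q$. Suppose that $A$ and $A'$ come from tuples with $J_j\ne J_j'$. Choose $L\subseteq J_j\setminus J_j'$ with $|L|=q$. Let $\xv\in\Delta$ put weight $1/(2q)$ on each column of $I_m$ indexed by $L$, and weight $1/2$ on the $j$-th column of the last block. Then
\[
A\xv=\frac{\mathbf 1_L-\mathbf 1_{J_j}}{2q}\le0,\qquad\norm{(A'\xv)^+}_2=\frac1{2\sqrt q}>2\epsilon .
\]

Let $k$ be the largest, over these matrices, of the minimum size of an $\epsilon$-accurate formulation. After padding formulations with trivial rows, Lemma~\ref{lem:code} applies. No two of the matrices share a class, so
\[
\frac{mq^2}4\log m\le k(4m+k)\log(9k^2/\epsilon).
\]
If $k\le m$, this is the desired bound. If $k>m$, then $k>q^2\sqrt m\ge q^2\log m$, and the bound holds as well.
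\end{proof}

\begin{rem}
The lower bound also applies to every relaxation that loses at most $\epsilon\norm{\lambda_\star}_2$ for all linear objectives. Indeed, $A\xv=0$ has a solution in $\Delta$. So for a unit vector $\lambda\ge0$, the objective $-\iprod{\lambda}{A\xv}$ has optimal value $0$ and optimal multiplier $\lambda$. Such a relaxation is therefore $\epsilon$-accurate.
\end{rem}

\subsection{Linear projections}

We show that a matrix with few rows cannot separate a random feasible vector from small $\ell_1$-perturbations of a random infeasible one. The key step is the following coupling, which is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:coupling}
For every $G\in\R^{k\times m}$, there are random vectors $\zeta,\gv,\vv$ on a common probability space such that $\zeta$ is uniform on $[-\sqrt3,\sqrt3]^m$, $\gv$ is standard Gaussian, and
\[
G\zeta=G(\gv+\vv),\qquad\E\norm{\vv}_1\le k\log_2(2m).
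\]
\end{lem}

Define
\[
\tv_0=\frac{\zeta-\sqrt3\,\ev}{4\sqrt m},\qquad\tv_1=\frac{\gv-\sqrt3\,\ev}{4\sqrt m}.
\]
We always have $\tv_0\le0$ and $\norm{\tv_0}_2\le1$. As $m\to\infty$, the law of large numbers shows that $\norm{\tv_1}_2$ tends to $1/2$ and $\norm{\tv_1^+}_2$ tends to a positive constant, in probability. So there is a universal $c_1\in(0,1/2)$ such that, for large $m$, $\tv_1$ belongs to
\[
\mathcal B=\{\tv:\ \norm{\tv}_2\le1,\ \norm{\tv^+}_2\ge2c_1\}
\]
with probability at least $0.95$.

Now let $m\ge2$ and $1\le k\le c_2\sqrt m/\log m$, where $c_2$ is a small enough universal constant; this forces $m$ to be large. By Markov's inequality, the vector in Lemma~\ref{lem:coupling} satisfies $\norm{\vv}_1\le4c_1\sqrt m$ with probability at least $0.95$. Hence every set of the form $D=\{\tv:G\tv\in K\}$, with $G\in\R^{k\times m}$ and $K\subseteq\R^k$ closed, satisfies
\begin{equation}\label{eq:confuse}
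\P\bigl(\tv_1\in\mathcal B\cap(D+c_1B_1^m)\bigr)\ge\P(\tv_0\in D)-0.1 .
\end{equation}

\begin{thm}\label{thm:linear}
Let $m\ge2$ and $1\le k\le c_2\sqrt m/\log m$. Consider any joint distribution of a matrix $G\in\R^{k\times m}$ and a closed set $K\subseteq\R^k$. There is an instance of \eqref{prob} with $S=B_1^{m+1}$, an affine objective, $\rho\le2$, $\OPT=0$ and $\norm{\lambda_\star}_2\le1$ such that, with probability at least $0.45$,
\[
\bigl|\inf\{f(\xv):\ \xv\in S,\ G(A\xv-\bv)\in K\}\bigr|\ge c_1 .
\]
\end{thm}

\begin{proof}
Let $D=\{\tv:G\tv\in K\}$, and average \eqref{eq:confuse} over $(G,K)$. By Fubini's theorem, one of the following two cases occurs.

In the first case, there is a fixed $\tv\le0$ with $\norm{\tv}_2\le1$ and $\P(\tv\notin D)\ge0.45$. Take $A=0$, $\bv=-\tv$ and $f=0$. Whenever $\tv\notin D$, the projected problem is infeasible and has value $+\infty$.

In the second case, there is a fixed $\tv\in\mathcal B$ with $\P(\tv\in D+c_1B_1^m)\ge0.45$. Take
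\[
A=[I_m,-\tv],\qquad\bv=-\tv,\qquad\lambda_\star=\tv^+/\norm{\tv^+}_2,\qquad f(\xv)=-\iprod{\lambda_\star}{A\xv-\bv}.
\]
The Lagrangian vanishes identically, and $\xv=(\mathbf 0,1)$ satisfies $A\xv=\bv$. So $\OPT=0$ and $\lambda_\star$ is an optimal multiplier. If $\tv+\vv\in D$ with $\norm{\vv}_1\le c_1$, then $\xv=(\vv,0)$ is feasible for the projected problem, and $f(\xv)\le-2c_1+c_1=-c_1$.
\end{proof}

Since $K$ is arbitrary, the theorem covers signed and nonnegative matrices, additive shifts of the right-hand side, and auxiliary variables. It concerns the Euclidean norm of the multiplier, and it does not address weaker guarantees in terms of $\norm{\lambda_\star}_1$.

\subsection{General feasible regions}

The same coupling shows that the $\gamma_2$ bound of Theorem~\ref{thm:lp} does not extend to all convex sets, whatever method is used. In the next theorem, $A=I_m$ and $\bv=0$.

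\begin{thm}\label{thm:gamma}
For every large $m$, there is a polytope $S\subseteq B_2^m$ with $\gamma_2(S)\lesssim\sqrt{\log m}$ and the following property. Every formulation $Q$ of size $k\le c_2\sqrt m/\log m$ that contains $\{\xv\in S:\xv\le0\}$ also contains a point $\xv\in S$ with $\norm{\xv^+}_2\ge c_1/2$.
\end{thm}

\begin{proof}
Let $\mathcal C$ be the class of subsets of $\R^m$ that are formulations of size at most $4m$. Only the range of $W$ matters, so we may take $W$ to be $4m\times4m$. A member of $\mathcal C$ then has $O(m^2)$ real parameters. By Cramer's rule, applied to basic solutions, solvability of $W\wv\le\dv-Z\xv$ is determined by the signs of the minors of $[W,\dv-Z\xv]$. These are $2^{O(m)}$ polynomials of degree $O(m)$.

A class with $\ell$ real parameters, in which membership is a Boolean combination of $s$ polynomial sign conditions of degree at most $d$, has VC dimension $O(\ell\log(2ds))$ \cite{GJ}. So $\mathcal C$ and the class of its complements have VC dimension $O(m^3)$. By the $\epsilon$-net theorem \cite{HW}, a sample of $O(m^3)$ points from any distribution has positive probability of meeting every set of probability at least $0.1$ in these two classes.

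Choose such a sample $T_0$ for the law of $\tv_0$, and such a sample $T_1$ for the law of $\tv_1$ conditioned on $\mathcal B$. Let
\[
S=\operatorname{conv}(T_0\cup T_1\cup B_1^m).
\]
This polytope lies in $B_2^m$ and has $O(m^3)$ vertices, so $\gamma_2(S)\lesssim\sqrt{\log m}$.

Let $Q$ be as in the statement. The set $D=2Q$ has the form $\{\tv:Z\tv\in K\}$ for a polyhedron $K\subseteq\R^k$. The points of $T_0/2$ are nonpositive and lie in $S$, so $T_0\subseteq D$. Hence $\P(\tv_0\in D)\ge0.9$. By \eqref{eq:confuse}, the set $D+c_1B_1^m$ has probability at least $0.8$ under the conditioned law of $\tv_1$. This set is a formulation of size $k+2m+1\le4m$, so it contains some $\tv\in T_1$.

Choose $\vv$ with $\norm{\vv}_1\le c_1$ and $\tv+\vv\in D$. Then $\xv=(\tv+\vv)/2$ lies in $Q\cap S$, and $\norm{\xv^+}_2\ge(2c_1-c_1)/2$.
\end{proof}

\section{Conclusion}

Linear inequalities, like equations, admit a nearly tight random relaxation of logarithmic size, with an error controlled by the Euclidean norm of the multiplier. The two cases differ in three ways. For inequalities the projection must be nonlinear, the cost of accuracy is $\epsilon^{-4}$ rather than $\epsilon^{-2}$, and $\gamma_2(AS)$ alone does not control the size.

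We leave three questions open. First, the bounds in Theorems~\ref{thm:lp} and~\ref{thm:ef} differ by a factor $O(\log^3k)$. Second, Theorem~\ref{thm:ef} concerns all objectives at once, and a data-independent map might achieve a smaller exponent for one fixed objective. Third, it would be interesting to characterize the convex sets $S$ for which a bound in terms of $\gamma_2(AS)$ holds.

\appendix
\section{Remaining proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Restricting to the support of $H$, we may assume that $\nu$ has finite total mass $\nu_0>0$. Let $v=\norm{\int H^2d\nu}$. For an integer $N\ge\nu_0$, let $Z_1,\dots,Z_N$ be independent matrices. Each equals $H(\omega)$, with $\omega$ drawn from $\nu/\nu_0$, with probability $\nu_0/N$, and equals $0$ otherwise.

The centered matrices $\bar Z_j=Z_j-\E Z_j$ have norm at most $1$. Since $e^z\le1+z+z^2$ on $[-1,1]$,
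\[
\E e^{\pm\bar Z_j}\preceq I+\E Z_j^2\preceq(1+v/N)I .
\]
Applying the Golden--Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ once for each $j$ gives $\E\operatorname{tr}\exp(\pm\sum_j\bar Z_j)\le ne^v$. Hence $\E\exp\norm{\sum_j\bar Z_j}\le2ne^v$. As $N\to\infty$, the sum $\sum_j\bar Z_j$ converges in law to $\Pi(H)-\E\,\Pi(H)$. Fatou's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
We use the following result of Ledoux, Nourdin and Peccati \cite[Proposition 3.1]{LNP}. Let $Y$ be a centered random vector in $\R^d$, and let $M$ be a random matrix with $\E\iprod{Y}{\varphi(Y)}=\E\iprod{M}{\nabla\varphi(Y)}$ for all smooth test functions $\varphi:\R^d\to\R^d$. In their terminology, $\E[M\mid Y]$ is a Stein kernel. Then $Y$ can be coupled with a standard Gaussian vector $Y'$ so that $\E\norm{Y-Y'}_2^2\le\E\norm{M-I}_F^2$, where $\norm{\cdot}_F$ is the Frobenius norm.

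For $J\subseteq[m]$, let $\mathcal L_J$ be the product law whose coordinates are standard Gaussian on $J$ and uniform on $[-\sqrt3,\sqrt3]$ elsewhere. We claim that each $J$ of size $N\ge1$ has a subset $J'$ of size $\lfloor N/2\rfloor$ for which there are coupled vectors $\xi\sim\mathcal L_J$, $\xi'\sim\mathcal L_{J'}$ and $\vv$ with
\[
G\xi'=G(\xi+\vv),\qquad\E\norm{\vv}_1\le k .
\]
Starting from $J=[m]$, we reach $J=\emptyset$ in at most $\log_2(2m)$ steps. Gluing the successive couplings and adding the vectors $\vv$ then proves the lemma.

To prove the claim, let $\xi$ and $\xi'$ agree outside $J$, with these coordinates independent of the rest. If the columns $G_J$ of $G$ indexed by $J$ vanish, take any $J'$ and $\vv=0$. Otherwise, let $V\in\R^{d\times J}$ have orthonormal rows that span the row space of $G_J$. Its columns satisfy
\[
\sum_{i\in J}V_iV_i^\top=I_d,\qquad\sum_{i\in J}\norm{V_i}_2^2=d\le k .
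\]
Let $J'$ index the $\lfloor N/2\rfloor$ longest columns. Then $\norm{V_i}_2^2\le2k/N$ for $i\in J\setminus J'$.

Put $\kappa_i=1$ for $i\in J'$ and $\kappa_i=(3-(\xi_i')^2)/2$ for $i\in J\setminus J'$. Integration by parts gives $\E[\xi_i'\varphi(\xi_i')]=\E[\kappa_i\varphi'(\xi_i')]$ in both cases. So the cited result applies to $Y=V\xi'_J$ with $M=\sum_{i\in J}\kappa_iV_iV_i^\top$. For $i\in J\setminus J'$, the $\kappa_i$ are independent, with mean $1$ and variance $1/5$. Hence
\[
\E\norm{M-I}_F^2=\frac15\sum_{i\in J\setminus J'}\norm{V_i}_2^4\le\frac{k^2}N .
\]
Since $V\xi_J$ is standard Gaussian, we can couple $\xi_J$ and $\xi_J'$ so that $\E\norm{V(\xi'_J-\xi_J)}_2\le k/\sqrt N$. Let $\vv$ equal $V^\top V(\xi_J'-\xi_J)$ on $J$ and $0$ elsewhere. Because $G_JV^\top V=G_J$, we have $G\vv=G(\xi'-\xi)$. Finally, $\E\norm{\vv}_1\le\sqrt N\,\E\norm{\vv}_2\le k$.
\end{proof}

\begin{thebibliography}{99}
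\small
\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48, 2002.
\bibitem{AGMS} Z. Allen-Zhu, R. Gelashvili, S. Micali and N. Shavit. Johnson--Lindenstrauss compression with neuroscience-based constraints. arXiv:1411.5383, 2014.
\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. \emph{FOCS}, 2011.
\bibitem{BF} A. Bluhm and D. Stilck Fran\c{c}a. Dimensionality reduction of SDPs through sketching. arXiv:1707.09863, 2017.
\bibitem{CHW} K. L. Clarkson, E. Hazan and D. P. Woodruff. Sublinear optimization for machine learning. \emph{J. ACM} 59, 2012.
\bibitem{CW} K. L. Clarkson and D. P. Woodruff. Sketching for $M$-estimators: a unified approach to robust regression. \emph{SODA}, 2015.
\bibitem{CM} G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms} 55, 2005.
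\bibitem{DX} S. S. Dey and J. Xu. Random projection with linear equalities and inequalities. arXiv:2610.09324, 2026.
\bibitem{Esk} A. Eskenazis. $\varepsilon$-isometric dimension reduction for incompressible subsets of $\ell_p$. arXiv:2109.06602, 2021.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{HW} D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{LN} K. G. Larsen and J. Nelson. Optimality of the Johnson--Lindenstrauss lemma. \emph{FOCS}, 2017.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 2015.
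\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LWZ} R. LePage, M. Woodroofe and J. Zinn. Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9, 1981.
\bibitem{LPV} L. Liberti, P.-L. Poirion and K. Vu. Random projections for conic programs. arXiv:2101.04182, 2021.
\bibitem{Min} S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46, 2018.
\bibitem{MOW} A. Munteanu, S. Omlor and D. P. Woodruff. Oblivious sketching for logistic regression. \emph{ICML}, 2021.
\bibitem{PLT} P.-L. Poirion, B. F. Louren\c{c}o and A. Takeda. Random projection of linear and semidefinite problem with linear inequalities. arXiv:2007.00242, 2020.
\bibitem{RU} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk} 2, 2000.
\bibitem{Rot} T. Rothvo\ss. Some 0/1 polytopes need exponential size extended formulations. \emph{Math. Program.} 142, 2013.
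\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{VPL} K. Vu, P.-L. Poirion and L. Liberti. Random projections for linear programming. \emph{Math. Oper. Res.} 43, 2018.
\end{thebibliography}

\end{document}
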